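# Sharp Stability Bounds and the Number of Equilibria in Aloha Games with Spatial Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Aloha game with spatial reuse, players on a directed interference graph adjust their transmission probabilities to meet positive target rates. Suppose that each player has at most $\Delta$ interferers and that the targets use a fraction $\theta<1$ of the capacity. Let $\lambda_-<1<\lambda_+$ be the positive roots of $\lambda\big(\frac{\Delta+1}{\Delta+\lambda}\big)^{\Delta+1}=\theta$. We prove that the Jacobian of the best-response map has spectral radius at most $\lambda_-$ at the least fixed point, and at least $\lambda_+$ at every other interior fixed point. Both bounds are attained. Started at or below the target vector, best response has error $O(\lambda_-^m)$ after $m$ rounds, with a constant that depends only on $\theta$. On worst-case directed networks, no deterministic protocol that exchanges messages between neighbors has a smaller base. We also give a necessary and sufficient stability test, and identify the strongly connected networks that never have more than two interior fixed points. The symmetric ones are exactly the complete multipartite graphs. A ring of five players can have a continuum of fixed points.

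## I. Introduction

Selfish users of a random access channel are commonly modeled as players who want a prescribed throughput at the least cost in energy. Jin and Kesidis [1] introduce such a game for slotted Aloha on a single collision channel and study the stability of its equilibria. For the same fully connected setting, Menache and Shimkin [2] show that demands inside the feasible region admit two equilibria. One is better for every user and can be reached in a distributed manner.

Lyu, Chew and Wong [3] extend the game to an arbitrary interference graph. They prove that the best-response map has a least fixed point, which all players prefer and which is reached by iteration from below. By Krasovskii's method they obtain a sufficient condition for local stability under a continuous-time approximation, and they postulate that stability carries over to the actual iteration. From simulations with up to eight players they report that there are at most two interior fixed points, that only the lower one is stable, and that the two merge in a fold. In [4] they build a distributed protocol on a local form of their condition. The throughput region and its Pareto boundary are characterized by Gupta and Stolyar [5].

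Related equations occur in other fields. It is a classical principle for monotone convex equations that only the extremal solution can be stable, and that it disappears in a fold [6]. Results of this qualitative kind, including boxes of attraction, are known for electric networks with constant power loads [7], [8]. The closest quantitative work is by Harvey, Srivastava and Vondrák [9]. They study the same recursion on a tree, in order to compute the independence polynomial. By measuring errors against a sensitivity parameter at each node, they obtain a decay factor $1-\Omega(\sqrt\alpha)$ under multiplicative slack $\alpha$, and they show that the order $\sqrt\alpha$ is optimal for their method. We borrow the idea of weighting errors in this way.

Several questions remain. What is the exact worst-case rate of convergence at a given load? Can another protocol do better? Which networks really have at most two fixed points? We answer them as follows.

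1. For every interference graph and every load $\theta<1$, we find the exact interval that separates the spectral radius at the least fixed point from that at all other interior fixed points (Theorem 1). This leads to a necessary and sufficient stability test, which is the same in discrete and continuous time (Theorem 3).
2. For $\theta<1$ and initial points at or below the targets, we bound the error after any number of rounds, independently of the size of the network (Theorem 4). The base of the bound is optimal among deterministic neighbor-to-neighbor protocols on directed networks (Theorem 5).
3. For strongly connected networks, we characterize the property of having at most two interior fixed points by the signs of principal minors (Theorem 2). It fails already for a chain of four players.

Section II gives the model and Section III the mathematical tools. Section IV separates and counts the fixed points. Section V treats stability, the speed of convergence and the region of attraction. Section VI works out examples in closed form, and Section VII concludes.

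## II. Model and Network Load

There are $N\ge2$ players. The interference matrix $A$ has zero diagonal, with $a_{ij}=1$ if player $j$ interferes with player $i$ and $a_{ij}=0$ otherwise. The integer $\Delta\ge1$ is an upper bound on its row sums. Symmetry and connectivity are assumed only where stated. We write $p\preceq q$ if $p_i\le q_i$ for all $i$, and $p\ll q$ if $p_i<q_i$ for all $i$. The box $\{q:0\preceq q\preceq p\}$ is denoted by $[0,p]$.

Under transmission probabilities $q\in[0,1]^N$, player $i$ has throughput

$$T_i(q)=q_i\prod_{j:\,a_{ij}=1}(1-q_j).$$

Given targets $y\gg0$, the best-response map $F=(f_1,\dots,f_N)$ is

$$f_i(q)=\min\Big\{\frac{y_i}{\prod_{j:\,a_{ij}=1}(1-q_j)},\,1\Big\},\tag{1}$$

where $y_i/0=\infty$. As in [3], we consider the dynamics

$$q^{(m+1)}=(1-\epsilon)q^{(m)}+\epsilon F(q^{(m)}),\qquad 0<\epsilon\le1,\tag{2}$$

$$\dot q=F(q)-q.\tag{3}$$

The case $\epsilon=1$ of (2) is the *best-response iteration*.

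By an *equilibrium* we mean any fixed point of $F$ in $(0,1)^N$, that is, any solution of $T(p)=y$ in the open cube. The least fixed point $q^*=\lim_m F^m(0)$ lies below all other fixed points [3]. In [3] the name Nash equilibrium is reserved for $q^*$.

The *load* $\theta$ of the targets is defined by

$$\frac1\theta=\max_{q\in[0,1]^N}\ \min_i\frac{T_i(q)}{y_i}.$$

Thus $1/\theta$ is the largest factor by which all targets can be multiplied and still be met. We fix a maximizer $z$, so that

$$T(z)\succeq y/\theta.\tag{4}$$

In particular $z\gg0$, and $z_j<1$ whenever player $j$ interferes with someone. The players need to know neither $\theta$ nor $z$.

For $p\in(0,1)^N$ let

$$J_{ij}(p)=\frac{a_{ij}\,p_i}{1-p_j},$$

and let $\rho(p)$ be the spectral radius of $J(p)$. At an equilibrium, $J(p)$ is the Jacobian of $F$. Differentiating $T$ gives

$$DT(p)=\operatorname{diag}\big(T_i(p)/p_i\big)\,\big(I-J(p)\big).\tag{5}$$

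In this notation, the sufficient condition of [3] is that $2I-J(p)-J(p)^{\mathsf T}$ be positive definite.

## III. Mathematical Foundation

We use three standard results.

**Fact 1** (Perron–Frobenius theory [10]). *Let $M$ be a nonnegative square matrix with spectral radius $r$.*

*(a) The number $r$ is an eigenvalue with a nonnegative left eigenvector. If $r>0$, it is the spectral radius of some irreducible principal submatrix.*

*(b) If $Mh\preceq\lambda h$ for some $h\gg0$, then $r\le\lambda$. If $Md\succeq d$ for some nonzero $d\succeq0$, then $r\ge1$.*

*(c) If $M$ is irreducible, then $r$ is a simple eigenvalue with positive left and right eigenvectors.*

*(d) We have $r<1$ if and only if all leading principal minors of $I-M$ are positive.*

**Fact 2** (Sard's theorem and degree [11]). *Let $T$ be a smooth map between connected open subsets of $\mathbb R^N$. Its regular values are dense. If $T$ is proper and not onto, then each regular value has finitely many preimages, and the signs of $\det DT$ at these points sum to zero.*

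**Fact 3** (Fold bifurcation [12]). *Let $H(q,s)$ be a smooth vector field with $H(q_0,s_0)=0$. Suppose that at this point $D_qH$ has a simple eigenvalue $0$, with left and right eigenvectors $\ell$ and $v$, and that its other eigenvalues have negative real parts. Suppose also that $\ell^{\mathsf T}\partial_sH>0$ and $\ell^{\mathsf T}D_q^2H(v,v)>0$. Then near $q_0$ there are exactly two zeros for $s$ slightly below $s_0$. They merge at $s_0$, and there are none for $s$ slightly above $s_0$.*

The map $F$ is order-preserving and Lipschitz. Without the cap at $1$, each $f_i$ is convex where it is finite, since it is the exponential of a convex function. Each $\ln T_i$ is concave.

**Lemma 1.** *(a) If an equilibrium $p$ exists, then $\theta\le1$. If moreover $I-J(p)$ is nonsingular, then $\theta<1$.*

*(b) If $\theta<1$, then the cap in (1) is inactive on $[0,z]$, we have $F(z)\preceq\theta z$, and $q^*$ is an equilibrium with $y\preceq q^*\preceq\theta z$.*

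*Proof.* The first claim of (a) follows from the definition of $\theta$. For the second, (5) and the inverse function theorem show that $ty$ is a value of $T$ for some $t>1$.

For (b), inequality (4) says that the uncapped value of $f_i(z)$ is at most $\theta z_i<1$. By monotonicity, the cap is inactive on $[0,z]$ and $y\preceq F^m(0)\preceq\theta z$ for all $m\ge1$. ∎

Our bounds are expressed through the function

$$\psi(\lambda)=\lambda\Big(\frac{\Delta+1}{\Delta+\lambda}\Big)^{\Delta+1}.$$

Its logarithmic derivative is $\Delta(1-\lambda)/(\lambda(\Delta+\lambda))$. So $\psi$ rises from $0$ to $1$ on $[0,1]$ and then decreases to $0$. For $\theta<1$ we denote by $\lambda_-<1<\lambda_+$ the two positive solutions of $\psi(\lambda)=\theta$. As $\Delta\to\infty$, $\psi(\lambda)$ tends to $\lambda e^{1-\lambda}$, the normalized throughput curve of classical slotted Aloha.

**Lemma 2.** *For every $\Delta\ge1$ and $0<\theta<1$,*

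$$\theta/4\le\lambda_-\le\exp\big(-\sqrt{2\ln(1/\theta)}\big).$$

*Proof.* The lower bound follows from $\psi(\lambda)\le(1+1/\Delta)^{\Delta+1}\lambda\le4\lambda$. Next, $\big(1+\frac{\lambda-1}{\Delta+1}\big)^{\Delta+1}\le e^{\lambda-1}$ gives $\psi(\lambda)\ge\lambda e^{1-\lambda}$. Writing $\lambda_-=e^{-s}$, we obtain $\ln(1/\theta)\le s-1+e^{-s}\le s^2/2$. ∎

## IV. Equilibria of the Game

### A. Separation of the Least Fixed Point from the Others

The following inequality compares an arbitrary equilibrium with the point $z$. It involves one player at a time, so it needs no assumption on the topology.

**Lemma 3.** *Let $p$ be an equilibrium and let $h=z-p$. For every $\lambda>0$,*

$$J(p)h\preceq\lambda h+\kappa(\lambda)\,p,\qquad \kappa(\lambda)=(\Delta+\lambda)\Big[1-\big(\psi(\lambda)/\theta\big)^{1/(\Delta+1)}\Big].\tag{6}$$

*Proof.* Fix $i$. Form a list of $\Delta+1$ positive numbers consisting of $\lambda z_i/p_i$, the ratios $(1-z_j)/(1-p_j)$ for all $j$ with $a_{ij}=1$, and as many ones as are needed. By (4), their product is $\lambda T_i(z)/y_i\ge\lambda/\theta$. Their sum is

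$$\lambda+\frac{\lambda h_i}{p_i}+\Delta-\sum_j\frac{a_{ij}h_j}{1-p_j}=\Delta+\lambda+\frac{\lambda h_i-(J(p)h)_i}{p_i}.$$

By the inequality of arithmetic and geometric means, this sum is at least

$$(\Delta+1)(\lambda/\theta)^{1/(\Delta+1)}=(\Delta+\lambda)\big(\psi(\lambda)/\theta\big)^{1/(\Delta+1)}.$$

Rearranging gives (6). ∎

Call a network *$\Delta$-regular* if every row and column of $A$ sums to $\Delta$.

**Theorem 1.** *If $\theta<1$, then*

$$\rho(q^*)\le\lambda_-,\qquad\text{and}\qquad\rho(p)\ge\lambda_+\ \text{ for every equilibrium }p\ne q^*.$$

*For each $\theta\in(0,1)$, both bounds are attained on every $\Delta$-regular network with equal targets of load $\theta$.*

*Proof.* By Lemma 1, $h=z-q^*\gg0$. Since $\kappa(\lambda_-)=0$, Lemma 3 gives

$$J(q^*)h\preceq\lambda_-h.\tag{7}$$

Hence $\rho(q^*)\le\lambda_-$ by Fact 1(b).

Now let $p\ne q^*$ be an equilibrium, and put $d=p-q^*\succeq0$. Convexity gives $q^*=F(q^*)\succeq p-J(p)d$. Thus $J(p)d\succeq d$, and $\rho(p)\ge1$. Apply (6) at $p$ with $\lambda=\rho(p)$, and multiply it by a nonnegative left eigenvector $\ell$ of $J(p)$ for this eigenvalue. The terms containing $z-p$ cancel, leaving $0\le\kappa(\rho(p))\,\ell^{\mathsf T}p$. Therefore $\psi(\rho(p))\le\theta$. Together with $\rho(p)\ge1$, this yields $\rho(p)\ge\lambda_+$.

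For the last claim, let $c_\Delta=\Delta^\Delta/(\Delta+1)^{\Delta+1}$, the maximum of $x(1-x)^\Delta$ on $[0,1]$. On a $\Delta$-regular network,

$$\prod_iT_i(q)=\prod_jq_j(1-q_j)^\Delta\le c_\Delta^N,$$

and the constant vector with entries $1/(\Delta+1)$ gives everyone throughput $c_\Delta$. So the common target $\theta c_\Delta$ has load $\theta$. The numbers $x_\pm=\lambda_\pm/(\Delta+\lambda_\pm)$ satisfy $x_\pm(1-x_\pm)^\Delta=\theta c_\Delta$. The two constant vectors with entries $x_\pm$ are therefore equilibria, and their spectral radii are $\Delta x_\pm/(1-x_\pm)=\lambda_\pm$. By the second bound, the one with entries $x_-$ is $q^*$. ∎

### B. Equilibria at Full Load

In the rest of this section the network is strongly connected. Then $T:(0,1)^N\to(0,\infty)^N$ is proper. Indeed, if all $T_i(q)\ge c$, then $c\le q_j\le1-c$ for every $j$, because every player interferes with someone. The map is not onto, so Fact 2 applies.

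The next proposition adapts the classical argument for convex equations [6] and confirms the fold observed in [3].

**Proposition 1.** *A strongly connected network has no equilibrium if $\theta>1$, exactly one if $\theta=1$, and at least two if $\theta<1$. At $\theta=1$ a fold occurs with respect to each single target $y_k$. After a sufficiently small decrease of $y_k$ there are exactly two equilibria.*

*Proof.* The case $\theta>1$ is Lemma 1(a). Let $\theta<1$. If $q^*$ were the only equilibrium, then by Theorem 1 and (5), $y$ would be a regular value with one preimage. This contradicts Fact 2.

Let $\theta=1$. Then $F(z)\preceq z\ll\mathbf 1$, so $q^*\preceq z$ is an equilibrium. Suppose that $p$ is another. If $p_j>q_j^*$ and $a_{ij}=1$, then $p_i>q_i^*$, so strong connectivity gives $p\gg q^*$. The term $\ln q_i$ in $\ln T_i$ is strictly concave, and hence $T((p+q^*)/2)\gg y$. This contradicts $\theta=1$.

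By Lemma 1(a), $I-J(q^*)$ is singular, so $\rho(q^*)\ge1$. As $t\uparrow1$, the least fixed points for the targets $ty$ increase to an equilibrium for $y$, which must be $q^*$. Theorem 1 and continuity then give $\rho(q^*)=1$.

Apply Fact 3 to $H=F(q)-q$ with $s=y_k$. Fact 1(c) supplies the spectral hypotheses, with $\ell,v\gg0$. We have $\ell^{\mathsf T}\partial_sH=\ell_kq_k^*/y_k>0$. Also, each function $t\mapsto f_i(q^*+tv)$ has a positive second derivative, because every player has an interferer. So a fold occurs. Finally, $T$ is proper and $T^{-1}(y)=\{q^*\}$, so all equilibria for nearby targets are close to $q^*$. ∎

### C. Networks with at Most Two Equilibria

Let $A_S$ denote the principal submatrix of $A$ on a set $S$ of players. A symmetric network is *complete multipartite* if its players can be divided into groups so that two players interfere exactly when they are in different groups.

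**Theorem 2.** *A strongly connected network has at most two equilibria for every target vector if and only if*

$$\det(-A_S)\le0\quad\text{for every nonempty }S.\tag{8}$$

*If (8) fails, there are at least four equilibria for a nonempty open set of targets. A connected symmetric network satisfies (8) if and only if it is complete multipartite.*

*Proof. Sufficiency.* Put $u_i=\ln p_i$. The equilibrium equations become

$$u_i=\ln y_i+\sum_ja_{ij}\varphi(u_j),\qquad\varphi(u)=-\ln(1-e^u),$$

where $\varphi$ is strictly increasing and strictly convex. For two distinct equilibria $p$ and $p'$, subtraction gives

$$u-u'=AD\,(u-u').$$

Here $D=D(p,p')$ is the positive diagonal matrix whose $j$th entry is the divided difference of $\varphi$ at $u_j,u_j'$, or $\varphi'(u_j)$ if these coincide. Consider

$$P(t)=\det(I-tAD)=1+\sum_{S\ne\emptyset}t^{|S|}\det(-A_S)\prod_{j\in S}D_{jj}.$$

We have $P(0)=1$ and $P(1)=0$. By (8), $P$ is therefore strictly decreasing for $t>0$, and $1$ is its only positive root. The reciprocal of the spectral radius of $AD$ is such a root, so this radius equals $1$. By Fact 1(c), $u-u'$ is a multiple of a positive vector. Thus any two distinct equilibria are ordered by $\ll$.

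If there were three, we could label them $p\ll p'\ll p''$. By strict convexity, every diagonal entry of $D(p',p'')$ would exceed the corresponding entry of $D(p,p')$. Then $AD(p',p'')$ and $AD(p,p')$ could not both have spectral radius $1$.

*Necessity.* Suppose that $\det(-A_S)>0$. The matrix $J(p)$ is similar to $AE$, where $E=\operatorname{diag}(p_j/(1-p_j))$, and every positive diagonal matrix $E$ arises from some $p$. Let $E$ have entries $t$ on $S$ and $s$ elsewhere. At $s=0$, we have $\det(I-AE)=\det(I-tA_S)$, and the spectral radius of $AE$ is $t$ times that of the nonsingular matrix $A_S$. Both quantities tend to $+\infty$ with $t$. Taking $t$ large and then $s>0$ small, we see that the open set

$$U=\{p\in(0,1)^N:\ \det(I-J(p))>0,\ \rho(p)>1\}$$

is nonempty.

By (5), $T(U)$ is open, so it contains a regular value $y=T(p)$ with $p\in U$. Lemma 1 gives $\theta<1$ for this $y$. By Theorem 1, $\rho(q^*)<1$, so $q^*\ne p$ and $\det(I-J(q^*))>0$. We have found two preimages of $y$ with positive sign. By Fact 2 there are at least two with negative sign. All four persist under small changes of $y$, by the inverse function theorem.

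*Symmetric networks.* In a complete multipartite network, a set $S$ either contains two players of one group or is a clique. In the first case $A_S$ has two equal rows. In the second, $\det(-A_S)=1-|S|$. Hence (8) holds.

If the network is not complete multipartite, then non-adjacency is not transitive. So there are adjacent players $i,j$ and a third player adjacent to neither. By connectivity, some player $k$ is at distance exactly two from $\{i,j\}$. Let $l$ be the middle vertex of a shortest path from $k$ to $\{i,j\}$, and put $S=\{i,j,k,l\}$. The only neighbor of $k$ in $S$ is $l$. Expansion along the row and column of $k$ gives

$$\det(-A_S)=\det A_S=-\det A_{\{i,j\}}=1,$$

which violates (8). ∎

### D. Discussion

The fully connected network of [1], [2] and the three-player chain of [3] are both complete multipartite, which explains why they show only two equilibria. Every connected symmetric network outside this class has at least four for suitable targets.

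The divided-difference argument is in the spirit of the Ambrosetti–Prodi theorem [13]. The use of principal minors to control the number of preimages goes back to Gale and Nikaidô [14]. The last step is a variant of Smith's characterization of graphs with one positive eigenvalue [15].

## V. Stability and Convergence

### A. An Exact Stability Test

Since $F$ is Lipschitz, the iterate $q^{(m)}$ of (2) with $\epsilon=t/m$ tends to the solution $q(t)$ of (3) as $m\to\infty$. Inequalities proved for (2) therefore pass to (3).

**Theorem 3.** *Consider any network, and fix either the dynamics (2) with some $\epsilon\in(0,1]$ or the dynamics (3). For an equilibrium $p$, the following are equivalent:*

*(a) $p$ is Lyapunov stable;*

*(b) $p$ is locally exponentially stable;*

*(c) $\rho(p)<1$, that is, all leading principal minors of $I-J(p)$ are positive;*

*(d) $\theta<1$ and $p=q^*$.*

*Proof.* Lemma 1(a) and Theorem 1 show that (c) and (d) are equivalent. Under (c), the matrix $(1-\epsilon)I+\epsilon J(p)$ has spectral radius less than $1$, and the eigenvalues of $J(p)-I$ have negative real parts. So (c) implies (b), which implies (a).

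Suppose now that $\rho(p)\ge1$. Choose an irreducible principal submatrix $J_S$ of $J=J(p)$ with spectral radius $\rho(p)$. Let $\ell\gg0$ be its left eigenvector, normalized to sum to $1$. For $d\succeq0$ in a small fixed neighborhood of $0$, expansion in geometric series gives

$$f_i(p+d)-p_i=p_i\Big[\prod_{j:\,a_{ij}=1}\Big(1-\frac{d_j}{1-p_j}\Big)^{-1}-1\Big]\ge\sum_jJ_{ij}\,(d_j+d_j^2).$$

With $V=\sum_{i\in S}\ell_id_i$, Jensen's inequality yields

$$\sum_{i\in S}\ell_i\big(f_i(p+d)-p_i\big)\ge\rho(p)\sum_{j\in S}\ell_j(d_j+d_j^2)\ge V+V^2.$$

A trajectory that starts above $p$ stays above $p$. While it remains in the neighborhood, $V$ grows by at least $\epsilon V^2$ per step under (2), and $\dot V\ge V^2$ under (3). Every trajectory that starts with $d\gg0$ must therefore leave the neighborhood, so (a) fails. ∎

Conditions (c) and (d) do not depend on the dynamics. This proves, for all interior fixed points, the postulate of [3] that continuous-time stability implies stability of the best-response iteration.

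### B. Convergence Rate Independent of Network Size

A small spectral radius alone does not exclude long transients in a large network. The next theorem controls the whole trajectory.

**Theorem 4.** *Let $\theta<1$, and let the initial point lie in $[0,z]$, a box that contains $[0,y]$. Put $\mu=1-\epsilon(1-\lambda_-)$. Then the trajectories of (2) and (3) satisfy, respectively,*

$$\|q^{(m)}-q^*\|_\infty\le\frac{\mu^m}{(1-\theta)^{1/\mu}},\qquad\|q(t)-q^*\|_\infty\le\frac{e^{-(1-\lambda_-)t}}{1-\theta}.\tag{9}$$

*In particular, the best-response iteration satisfies*

$$\|q^{(m)}-q^*\|_\infty\le\Big(\frac e{1-\theta}\Big)^4\lambda_-^m\le\Big(\frac e{1-\theta}\Big)^4e^{-m\sqrt{2\ln(1/\theta)}}.\tag{10}$$

*Proof.* Let $F_\epsilon$ be the update map in (2). By Lemma 1, it is order-preserving and convex on $[0,z]$, and it maps this box into itself. Its Jacobian $J_\epsilon$ at $q^*$ is nonnegative. With $h=z-q^*$, inequality (7) gives $J_\epsilon h\preceq\mu h$. Note that $0\ll h\preceq\mathbf 1$.

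*Bound from below.* From $q^*\preceq\theta z$ we get $q^*-q^{(0)}\preceq q^*\preceq\frac\theta{1-\theta}h$. Convexity gives $q^*-F_\epsilon(q)\preceq J_\epsilon(q^*-q)$. By induction,

$$q^*-q^{(m)}\preceq\frac\theta{1-\theta}\,\mu^mh.\tag{11}$$

*Bound from above.* The function

$$g_i(s)=f_i(q^*+sh)-q_i^*=q_i^*\Big[\prod_{j:\,a_{ij}=1}\Big(1-\frac{sh_j}{1-q_j^*}\Big)^{-1}-1\Big]$$

is a power series in $s$ that converges on $[0,1]$. It has nonnegative coefficients and no constant term. Moreover $g_i'(0)\le\lambda_-h_i$ and $g_i(1)\le\theta z_i-q_i^*\le\theta h_i$. Using $s^k\le s^2$ for $k\ge2$, we obtain

$$g_i(s)\le g_i'(0)(s-s^2)+g_i(1)s^2\le\big(\lambda_-s+(1-\lambda_-)\theta s^2\big)h_i.$$

Consequently, for $0\le s\le1$,

$$F_\epsilon(q^*+sh)\preceq q^*+s\big(\mu+(1-\mu)\theta s\big)h.$$

By monotonicity, $q^{(m)}\preceq q^*+(w_m/\theta)h$, where

$$w_0=\theta,\qquad w_{m+1}=w_m\big(\mu+(1-\mu)w_m\big).$$

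This sequence stays in $(0,\theta]$, and $1-w_{m+1}=(1-w_m)(1+(1-\mu)w_m)$. Put $\Phi(w)=w(1-w)^{-1/\mu}$. Since $1/\mu\ge1$, Bernoulli's inequality gives

$$\frac{\Phi(w_{m+1})}{\Phi(w_m)}=\mu\,\frac{1+(1-\mu)w_m/\mu}{\big(1+(1-\mu)w_m\big)^{1/\mu}}\le\mu.$$

Thus $w_m\le\Phi(w_m)\le\mu^m\theta(1-\theta)^{-1/\mu}$. Together with (11), this proves the first bound in (9). The second follows on taking $\epsilon=t/m$ and $m\to\infty$.

For (10), take $\epsilon=1$, so that $\mu=\lambda_-$. Then use Lemma 2 and the elementary inequality $\frac1\theta\ln\frac1{1-\theta}\le1+\ln\frac1{1-\theta}$. ∎

For example, at load $0.9$, (10) shows that 44 rounds bring every player within $10^{-3}$ of its equilibrium probability, in any network of any size.

*Remark 1.* The proofs of Lemma 1(b), Lemma 3, (7) and Theorem 4 do not use the maximality of $z$. They apply to every pair $z\in[0,1]^N$, $\theta<1$ that satisfies (4).

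### C. Optimality of the Rate

Consider deterministic protocols in which each player initially knows the whole topology and its own target. In each round, players exchange messages of unlimited length across interference links, in both directions. After $m$ rounds, a player's output can depend only on the targets within undirected distance $m$.

**Theorem 5.** *For every $\Delta\ge1$ and $\theta\in(0,1)$ there is a constant $c>0$ with the following property. For each $m$ there is a $\Delta$-regular directed network on which every such $m$-round protocol, for some targets of load at most $\theta$, outputs a vector at $\ell_\infty$-distance at least $c\lambda_-^m$ from $q^*$.*

*Proof.* Arrange $2m+2$ layers of $\Delta$ players in a cycle. Let each player of layer $k+1$ interfere with every player of layer $k$. With the common target $\theta c_\Delta$, the load is $\theta$ and all entries of $q^*$ equal $x_-$, as in Theorem 1.

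For a second instance, lower the targets in layer $m+1$ to a small $\gamma>0$. This increases neither the load nor $q^*$. A player in layer $0$ cannot distinguish the two instances in $m$ rounds. As $\gamma\downarrow0$, the entries of $q^*$ in layer $m+1$ tend to $0$. Those in layer $0$ therefore tend to the iterate $g^{m+1}(0)$, where $g(x)=\theta c_\Delta(1-x)^{-\Delta}$.

Let $e_k=x_--g^k(0)>0$. The function $g$ is increasing and convex, with $g(x_-)=x_-$ and $g'(x_-)=\lambda_-$. Hence $e_k\le\lambda_-^kx_-$, and

$$\frac{e_{k+1}}{e_k}\ge g'(x_--e_k)=\lambda_-\Big(1+\frac{e_k}{1-x_-}\Big)^{-(\Delta+1)}\ge\lambda_-\exp(-2\lambda_-^k).$$

The last step uses $(\Delta+1)x_-/(1-x_-)\le2$. Multiplying these inequalities gives

$$e_k\ge x_-\lambda_-^k\exp\big(-2/(1-\lambda_-)\big).$$

For small $\gamma$, the correct outputs in layer $0$ differ by at least $e_{m+1}/2$ between the two instances. The protocol therefore errs by at least $e_{m+1}/4$ on one of them. ∎

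### D. Region of Attraction

Let $R$ be the set of initial points from which the best-response iteration converges to $q^*$. Let $K$ be the set of initial points $q$ with $F^m(q)\ll\mathbf 1$ for all $m\ge0$.

Part (a) below was observed numerically in [3] for three players, and it has an analogue in [8]. Part (b) says that, apart from a null set, the only way to miss $q^*$ is to reach probability $1$ in finitely many rounds.

**Proposition 2.** *Let $\theta<1$.*

*(a) If $q\ll p$ for some equilibrium $p$, then both (2) and (3) converge from $q$ to $q^*$.*

*(b) Suppose that every player interferes with someone. Then $K$ is convex, and*

$$R=\{q\in[0,1]^N:\ q\ll p\text{ for some }p\in K\}.$$

*In particular, $R$ is convex and $K\setminus R$ has measure zero.*

*Proof.* (a) For small $s>0$, the point $z'=(1-s)p+sz$ lies above $q$. Concavity of $\ln T_i$ gives $T(z')\succeq y/\theta^s$. Apply Remark 1 to the pair $z'$, $\theta^s$.

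(b) Let $q,q'\in K$ and $0\le s\le1$. Monotonicity and convexity of the uncapped map give, by induction,

$$F^m(sq+(1-s)q')\preceq sF^m(q)+(1-s)F^m(q')\ll\mathbf 1.$$

So $K$ is convex.

If $q_j^{(m)}=1$ and $a_{ij}=1$, then $q_i^{(m+1)}=1$. Hence once some probability equals $1$, some probability equals $1$ in every later round. This shows that $R\subseteq K$. The set $R$ is relatively open, because it contains a neighborhood of $q^*$ and $F$ is continuous. Every $q\in R$ therefore lies strictly below a point of $K$.

Conversely, let $q\ll p\in K$, and choose $s_1\in(0,1)$ with $q\preceq s_1p$. For $0\le s\le1$, the cap is inactive along the trajectory from $sp$. By induction on $m$, each component of $F^m(sp)$ is a power series in $s$ with nonnegative coefficients, convergent on $[0,1]$. The same holds for

$$G_m(s)=\big(F^m(sp)-F^m(0)\big)_i,$$

and $G_m(1)\le1$. Choose $s_0\in(0,s_1)$ with $s_0p\preceq z$, and write $s_1=s_0^\alpha$ with $0<\alpha<1$. Hölder's inequality and Theorem 4 give

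$$G_m(s_1)\le G_m(s_0)^\alpha\,G_m(1)^{1-\alpha}\longrightarrow0.$$

Since $F^m(0)\preceq F^m(q)\preceq F^m(s_1p)$, we conclude that $q\in R$.

The description of $R$ shows that it is convex and contains the interior of $K$. The boundary of a convex set has measure zero. ∎

## VI. Case Studies

All networks in this section are symmetric.

### A. Star Topology: The Cost of the Sufficient Condition

Take a center $0$ with $n\ge2$ leaves. Set $p_0=1/2$ and $p_j=1/(2n)$ on the leaves, and let $y=T(p)$. Then $\rho(p)^2=n/(2n-1)<1$. By Theorem 3, the targets $ty$ have a stable equilibrium for every $0<t\le1$.

We have $y_0=\frac12(1-\frac1{2n})^n\ge\frac14$. At any equilibrium for $ty$, the entries of $J+J^{\mathsf T}$ between the center and the leaves are thus at least $t/4$. Its largest eigenvalue is then at least $t\sqrt n/4$. The condition of [3], and with it the more restrictive local condition of [4], can hold only if $t<8/\sqrt n$. These tests can therefore underestimate the stable rates by an unbounded factor.

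### B. Chain Topology: Four, and Exponentially Many, Equilibria

On the chain of four players, let $y=(\frac14,\frac1{12},\frac1{12},\frac14)$. Substitution shows that the following four points are equilibria:

$$\Big(\tfrac12,\tfrac12,\tfrac23,\tfrac34\Big),\qquad\Big(\tfrac34,\tfrac23,\tfrac12,\tfrac12\Big),\qquad\Big(\tfrac1{4(1-b)},\,b,\,b,\,\tfrac1{4(1-b)}\Big)\ \text{ with }\ b=\tfrac{9\pm\sqrt{33}}{24}.$$

**Proposition 3.** *The chain of $N$ players has at least $2^{\lfloor(N+1)/3\rfloor}$ equilibria for a nonempty open set of targets.*

*Proof.* Select the $k=\lfloor(N+1)/3\rfloor$ pairs $\{1,2\},\{4,5\},\dots$. Give each pair the probabilities $(\frac13,\frac13)$ or $(\frac23,\frac23)$, and give the other players probability $0$. The polynomial map $T$ sends all these $2^k$ points to one vector $y^0$, with entries $2/9$ and $0$.

At each of these points $DT$ is block triangular. Its diagonal blocks are positive scalars and $2\times2$ matrices with determinant $\pm1/3$. By the inverse function theorem, every $y$ near $y^0$ has a preimage near each point. If $y\gg0$, these preimages lie in $(0,1)^N$. ∎

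### C. Ring Topology: A Continuum of Equilibria

**Proposition 4.** *On the ring of five players, every common target in $\big(0,\frac{5\sqrt5-11}2\big)$ admits a continuum of equilibria.*

*Proof.* We use the five arguments of the classical five-term relation for the dilogarithm [16]. For $a,b\in(0,1)$, let

$$q=\Big(a,\ b,\ \frac{1-a}{1-ab},\ 1-ab,\ \frac{1-b}{1-ab}\Big)\in(0,1)^5.$$

Direct calculation gives $1-q_i=q_{i+2}q_{i+3}$, with indices modulo $5$. Every player thus has the same throughput,

$$q_i(1-q_{i-1})(1-q_{i+1})=\prod_{j=1}^5q_j=\frac{ab(1-a)(1-b)}{1-ab}=:W(a,b).$$

For $\tau=(\sqrt5-1)/2$ we have $W(\tau,\tau)=(5\sqrt5-11)/2$. Fix a positive target below this value. For every $a$ near $\tau$, the value $W(a,\tau)$ exceeds the target, while $W(a,b)\to0$ as $b\to0$. The intermediate value theorem gives an equilibrium with $q_1=a$ for each such $a$. ∎

## VII. Conclusions and Future Work

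Below full load, the load and the maximum number of interferers determine the exact worst-case convergence rate of an Aloha game with spatial reuse. The least fixed point is then the only stable interior fixed point. From any start at or below the targets, best response reaches a given accuracy in a number of rounds that does not grow with the network. The unstable equilibria depend much more on the topology. Among connected symmetric networks, only the complete multipartite ones are limited to two equilibria for all targets.

Three questions are left open. We have not optimized the constant in front of $\lambda_-^m$. Theorem 5 uses directed networks, so on symmetric networks a protocol other than best response may have a better worst-case rate. Finally, Proposition 3 gives only a lower bound on the largest number of isolated equilibria with $N$ players.

## References

[1] Y. Jin and G. Kesidis, "Equilibria of a noncooperative game for heterogeneous users of an ALOHA network," *IEEE Commun. Lett.*, vol. 6, no. 7, 2002.

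[2] I. Menache and N. Shimkin, "Fixed-rate equilibrium in wireless collision channels," in *Proc. NET-COOP*, 2007.

[3] J. Lyu, Y. H. Chew, and W.-C. Wong, "Aloha games with spatial reuse," arXiv:1304.3640, 2013.

[4] J. Lyu, Y. H. Chew, and W.-C. Wong, "Efficient and scalable distributed autonomous spatial Aloha networks via local leader election," arXiv:1602.02040, 2016.

[5] P. Gupta and A. L. Stolyar, "Throughput region of random-access networks of general topology," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, pp. 3016–3022, 2012.

[6] H. Amann, "Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces," *SIAM Rev.*, vol. 18, 1976.

[7] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer, and A. Pyrkin, "On the existence and long-term stability of voltage equilibria in power systems with constant power loads," arXiv:1809.08127, 2018.

[8] D. Comănescu, "The steady states of isotone electric systems," arXiv:2209.04208, 2022.

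[9] N. J. A. Harvey, P. Srivastava, and J. Vondrák, "Computing the independence polynomial: from the tree threshold down to the roots," arXiv:1608.02282, 2016.

[10] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[11] E. Outerelo and J. M. Ruiz, *Mapping Degree Theory*. American Mathematical Society, 2009.

[12] L. Perko, *Differential Equations and Dynamical Systems*, 3rd ed. Springer, 2001.

[13] A. Ambrosetti and G. Prodi, "On the inversion of some differentiable mappings with singularities between Banach spaces," *Ann. Mat. Pura Appl.*, vol. 93, 1972.

[14] D. Gale and H. Nikaidô, "The Jacobian matrix and global univalence of mappings," *Math. Ann.*, vol. 159, 1965.

[15] J. H. Smith, "Some properties of the spectrum of a graph," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[16] D. Zagier, "The dilogarithm function," in *Frontiers in Number Theory, Physics, and Geometry II*. Springer, 2007.
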